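\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{\bf Squint in a Changing Environment\\ without Logarithmic Overhead\\ from Most Starting Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\tableofcontents

\section{Introduction}
In prediction with expert advice a learner repeatedly spreads its weight over $K$ experts. It is judged by its regret, the amount by which its loss exceeds the loss of the good experts. The Squint algorithm \cite{Squint} keeps the regret small in two refined ways. Its bound depends on a variance in place of the number of rounds, and on the prior weight of the good experts in place of the number of all experts.

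When the environment changes, one asks for such a bound on every interval of rounds. Neuteboom's algorithm Squint-CE \cite{Neuteboom} achieves this at the cost of a factor that is logarithmic in the length of the interval and a term that is logarithmic in its position. The factor can be avoided by known but slower methods. The term cannot be avoided on all intervals, and it grows without limit. On an interval of fixed length that comes late enough, it makes the guarantee trivial.

This paper determines how often the term has to be paid. We design an algorithm, Squint-R, with the following property. For every loss sequence, every $T$ and every $\delta$, all but a fraction $\delta$ of the first $T$ rounds are good starting rounds. On every interval that begins in a good round, the learner satisfies the bound of a copy of Squint run on that interval alone, with $\ln(1/\delta)$ added to the complexity term. The position of the interval does not appear, and the algorithm knows neither $T$ nor $\delta$. If $\delta$ is taken so small that no exception remains, we obtain a bound on all intervals that is already of smaller order than the bound of Squint-CE. We also prove that the leading constant and the dependence on $\delta$ are optimal.

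Chapter \ref{sec:2} fixes the setting and recalls Squint. Chapter \ref{sec:3} reviews the known results for a changing environment and explains what they leave open. In Chapter \ref{sec:4} we present Squint-R and prove its bound. The matching lower bound follows in Chapter \ref{sec:5}, and Chapter \ref{sec:6} collects the results.

\section{Prediction with Expert Advice}\label{sec:2}

\subsection{Setting}
In round $t=1,2,\dots$ the learner chooses a probability vector $\mathbf{w}_t$ on the experts $\{1,\dots,K\}$, as a function of the past. Then a loss vector $\mathbf{l}_t\in[0,1]^K$ is revealed, which may depend on $\mathbf{w}_t$. The instantaneous regret compared to expert $k$ is
\[r_t^k:=\mathbf{w}_t^{\top}\mathbf{l}_t-l_t^k\in[-1,1].\]
We let the game run forever. A finite game can be extended by rounds in which all losses are zero.

An interval is a finite set $I=[I_1,I_2]=\{I_1,\dots,I_2\}$ of consecutive rounds, and $|I|$ is its length. The regret and the variance on $I$ are
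\[R_I^k:=\sum_{t\in I}r_t^k\qquad\text{and}\qquad V_I^k:=\sum_{t\in I}(r_t^k)^2.\]
Let $\pi$ be a prior distribution on the experts. For a set of experts $\K$, always assumed to have $\pi(\K)>0$, we put $R_I^{\K}:=\mathbb{E}_{\pi(k|\K)}R_I^k$ and $V_I^{\K}:=\mathbb{E}_{\pi(k|\K)}V_I^k$. Both are at most $|I|$.

\begin{definition}
We write $f\preccurlyeq g$ if $f\leq Cg$ for an absolute constant $C$, and $x\vee y:=\max\{x,y\}$. For $x\geq1$ we put
\[L(x):=\log_2(4x)\geq2.\]
In bounds of this kind, $\ln\ln x$ is to be read as the positive number $\ln L(x\vee1)$.
\end{definition}

\subsection{Squint Algorithm}
Koolen and Van Erven \cite{Squint} place a second prior on a learning rate $\eta$. They choose the weights in such a way that the prior average of $\exp(\eta R^k_{[1,t]}-\eta^2V^k_{[1,t]})$ over $\eta$ and $k$ never exceeds $1$. If their algorithm is started in round $I_1$, this gives
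\begin{equation}\label{eq:form}
R_I^{\K}\preccurlyeq\sqrt{V_I^{\K}A}+A
\end{equation}
for all $\K$, with
\begin{equation}\label{eq:static}
A=\ln\ln|I|-\ln\pi(\K).
\end{equation}
For a suitable prior on $\eta$, the term $\ln\ln|I|$ becomes $\ln\ln V_I^{\K}$. We call $A$ the complexity term. The variance in (\ref{eq:form}) goes back to Gaillard et al.\ \cite{Gaillard}, and quantile bounds, which replace $\ln K$ by $-\ln\pi(\K)$, go back to Chaudhuri et al.\ \cite{Chaudhuri}. Our benchmark is (\ref{eq:static}), since it is what a learner obtains when it is told where the interval starts.

\section{Changing Environment}\label{sec:3}
From now on the learner is not told on which interval it will be evaluated. We first discuss bounds that treat every interval alike, and then bounds that hold in an averaged sense.

\subsection{Bounds on Every Interval}
Daniely et al.\ \cite{Daniely} introduced strongly adaptive algorithms, and Jun et al.\ \cite{Jun} improved their regret to order $\sqrt{|I|(\ln K+\ln I_2)}$. Neuteboom \cite[Theorems 2 and 3]{Neuteboom} showed how to keep the variance and the quantile. For a known horizon $T$, the better of the two bounds for Squint-CE is
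\[R_I^{\K}\leq2\sqrt{2V_I^{\K}A}+4A\]
with
\begin{equation}\label{eq:CE}
A=\Big(2\log_2(|I|+2)\big(\tfrac12+3\ln I_2+\ln\lceil\log_2\sqrt T\rceil-\ln\pi(\K)\big)\Big)\vee1.
\end{equation}

Luo and Schapire \cite{Luo} create a sleeping copy \cite{Specialists,Adamskiy} of each expert in each round, and obtain interval bounds in terms of $\sum_{t\in I}|r_t^k|$. The same reduction can be applied to Squint, so we regard (\ref{eq:form}) with
\begin{equation}\label{eq:sleep}
A=\ln I_1+\ln\ln V_I^{\K}-\ln\pi(\K)
\end{equation}
as known. The reduction maintains $Kt$ copies in round $t$. For bounds in terms of $|I|$, the cost of the position can be lowered to $\ln(T/|I|)$. Aggarwal \cite{Aggarwal} proves this in online convex optimization, together with a lower bound for learners that keep the optimal regret on the whole horizon. For a fixed length $|I|$, each of these costs tends to infinity as the interval moves to later times.

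\subsection{Bounds on Average}\label{sec:average}
The logarithm is known to disappear from certain sums of regrets. Panigrahy and Popat \cite{Panigrahy} show this for bit prediction. Pasteris et al.\ \cite{Pasteris} prove that for every partition of $[1,T]$ into intervals, the sum of the regrets can be kept of order $\sum_I\sqrt{|I|\ln K}$. In such a sum, negative regret on one interval can offset large regret on another, and the result contains neither the variance nor the quantile.

A relative-entropy bound for sleeping experts also contains an averaged statement. Suppose that $T$ is known, and run Squint with a sleeping copy for every interval $I\subseteq[1,T]$, of prior weight $1/(T|I|(|I|+1))$. Markov's inequality then shows that, from all but $\delta T$ starting rounds, the extra complexity is at most $\ln(1/\delta)+2\ln(|I|+1)$. This still exceeds (\ref{eq:static}) by a full logarithm, because the endpoint has to be paid for. It also refers to a single horizon. The next chapter removes both restrictions.

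\section{Squint with Reserves}\label{sec:4}
Algorithm \ref{alg:SR} describes Squint-R. Its inputs are the prior $\pi$ and a number $\eps\in(0,\frac14]$, which trades the leading constant against the additive term. For $\delta\in(0,1]$ define
\[A_I^{\K}(\delta):=-\ln\pi(\K)+\ln\frac1\delta+6\ln L\Big(\frac{|I|}{\delta}\Big)+3\ln\frac1\eps+13.\]
This quantity depends on $I$ only through its length.

\begin{definition}
An interval $I$ is $\delta$-good if for every set of experts $\K$
\begin{equation}\label{eq:main}
R_I^{\K}\leq(1+4\eps)\sqrt{2V_I^{\K}A_I^{\K}(\delta)}+\frac2\eps A_I^{\K}(\delta).
\end{equation}
A round $s$ is $\delta$-good if every interval with $I_1=s$, of whatever length, is $\delta$-good. Intervals and rounds that are not $\delta$-good are called $\delta$-bad.
\end{definition}

\begin{theorem}\label{thm:main}
Run Algorithm \ref{alg:SR} with any prior $\pi$ and any $\eps\in(0,\frac14]$. For every loss sequence and every $\delta\in(0,1]$ the following hold.
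\begin{enumerate}
\item[(i)] For every $T\geq1$, fewer than $\delta T$ of the rounds $1,\dots,T$ are $\delta$-bad.
\item[(ii)] In every window of rounds $W=[W_1,W_2]$, fewer than $\delta|W|$ rounds are the start of a $\delta$-bad interval of length at most $\delta|W|/(320L(W_2))$.
\end{enumerate}
Round $t$ takes $O(K\eps^{-1}\ln(t+1))$ arithmetic operations.
\end{theorem}

For $\eps=\frac14$, part (i) says that from all but a fraction $\delta$ of the starting rounds
\begin{equation}\label{eq:curly}
\begin{aligned}
R_I^{\K}&\preccurlyeq\sqrt{V_I^{\K}\big(\ln\ln|I|-\ln\pi(\K)+\ln(1/\delta)\big)}\\
&\qquad+\ln\ln|I|-\ln\pi(\K)+\ln(1/\delta)
\end{aligned}
\end{equation}
for all endpoints and all $\K$ at once. For constant $\delta$ this is the benchmark (\ref{eq:static}). Just as a quantile over experts replaces $\ln K$ by $-\ln\pi(\K)$, a quantile over time replaces $\ln I_2$ by $\ln(1/\delta)$. Part (ii) adds that short bad intervals cannot pile up in one period.

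The theorem also covers every single interval. Taking $T=I_1$ and $\delta=1/I_1$ leaves no room for a bad round, so (\ref{eq:form}) always holds with
\[A=\ln I_1+\ln\ln|I|-\ln\pi(\K).\]
Compared to (\ref{eq:CE}), the factor $\log_2(|I|+2)$ and the horizon are gone.

\subsection{Design of the Algorithm}
We think of the learner as managing one unit of capital. For integers $i,h,t\geq1$ put
\[\nu(i):=\frac1{i(i+1)},\qquad \eta_i:=\frac\eps2(1+\eps)^{1-i},\qquad \theta_t^h:=2^{-h}\vee\frac1{(t+1)^2}.\]
The numbers $\nu(i)$ sum to $1$. Let $\eta_{i,t}:=\eta_i$ if $t\eta_i>1$ and $\eta_{i,t}:=0$ otherwise. This delayed start and the second entry in $\theta_t^h$ serve only to make the computation finite.

The capital is held in \emph{reserves} $Z^h$ and \emph{accounts} $Y^{i,k}$. Reserve $h$ releases a fraction $\theta_t^h$ of its content in round $t$, and half of the released capital is deposited in the accounts. Account $(i,k)$ bets on the regret compared to expert $k$, with a learning rate close to $\eta_i$. It has a counter that raises an \emph{alarm} whenever this regret has risen by $1/\eta_i$, and at each alarm the account pays out a fixed fraction of its content. The payouts and the undeposited half of the released capital form the proceeds $P_t$. Half of the proceeds goes back to the reserves and the rest is set aside for good.

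\begin{algorithm}[!ht]
\caption{Squint-R}\label{alg:SR}
\begin{algorithmic}
\State \textbf{Input:} a prior $\pi$ on $\{1,\dots,K\}$ and a number $\eps\in(0,\frac14]$.
\State $Z_0^h\gets\nu(h)$ \textbf{for} all $h$
\State $Y^{i,k}\gets0$ and $x_0^{i,k}\gets0$ \textbf{for} all $i,k$
\For{$t=1,2,\dots$}
  \State $D_t\gets\sum_h\theta_t^hZ_{t-1}^h$ and $P_t\gets\frac12D_t$ \Comment{release}
  \State $Y^{i,k}\gets Y^{i,k}+\frac12D_t\,\nu(i)\pi(k)$ \textbf{for} all $i,k$ \Comment{deposit}
  \State $\beta_t^{i,k}\gets\eta_{i,t}(1+\eps x_{t-1}^{i,k})$ \textbf{for} all $i,k$
  \State $b_t^k\gets\sum_i\beta_t^{i,k}Y^{i,k}$ \textbf{for} all $k$
  \State Play $w_t^k=b_t^k/\sum_{k'}b_t^{k'}$, or $\mathbf{w}_t=\pi$ if all $b_t^k$ are zero
  \State Observe $\mathbf{l}_t$ and compute $r_t^k$ \textbf{for} all $k$
  \For{all $i,k$}
    \State $Y^{i,k}\gets Y^{i,k}(1+\beta_t^{i,k}r_t^k)$ \Comment{bet}
    \State $x_t^{i,k}\gets(x_{t-1}^{i,k}+\eta_{i,t}r_t^k)\vee0$
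    \If{$x_t^{i,k}\geq1$} \Comment{alarm and payout}
      \State $P_t\gets P_t+(1-e^{-\eps/2})Y^{i,k}$
      \State $Y^{i,k}\gets e^{-\eps/2}Y^{i,k}$ and $x_t^{i,k}\gets0$
    \EndIf
  \EndFor
  \State $Z_t^h\gets(1-\theta_t^h)Z_{t-1}^h+\frac12\nu(h)P_t$ \textbf{for} all $h$ \Comment{reinvestment}
\EndFor
\end{algorithmic}
\end{algorithm}

The payouts address the first restriction of Section \ref{sec:average}: they secure the gain made on an interval without knowing its endpoint. The reinvestment addresses the second: if bad intervals were frequent in some window, one of the reserves would grow beyond the total capital.

Several ingredients are borrowed. Mixing over learning rates and choosing the weights so that the bets cancel is the idea of Squint, and linear bets are those of Prod \cite{Prod,Gaillard}. Moving weight between sleeping and active states comes from Fixed Share and its interpretation by specialists \cite{Herbster,BayesSleep}. The counter is Page's CUSUM statistic \cite{Page}. Setting capital aside to secure a running maximum \cite{Dawid}, relating crossings to quadratic variation by trading \cite{Vovk}, and proving frequency statements by reinvestment \cite{Shafer} are ideas from game-theoretic probability. What we need in addition is a single payout rule that serves all starting rounds at once. The factor $1+\eps x$ in the bet provides it, because the extra winnings finance the payouts.

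\subsection{Capital of the Learner}
For a finite set of rounds $J$, let $\sigma^h(J):=\prod_{t\in J}(1-\theta_t^h)$. This is the fraction of reserve $h$ that is not released during $J$.

\begin{lemma}\label{lem:capital}
For all $h$, $t$ and $J$:
\begin{enumerate}
\item[(a)] $Z_t^h\leq1$ and $\sum_{s\geq1}P_s\leq2$.
\item[(b)] $\sigma^h(J)\geq\frac12\cdot4^{-|J|2^{-h}}$. In particular, $\sigma^h(J)\geq\frac18$ if $|J|\leq2^h$.
\item[(c)] $D_t\geq1/(16\,t\,L(t)^2)$.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof}]
(a) At the end of each round the counters lie in $[0,1)$. Hence $|\beta_t^{i,k}r_t^k|\leq\eps$, and all amounts of capital are non-negative. The bets change the total content of the accounts by $\sum_kb_t^kr_t^k$, which is zero by the choice of $\mathbf{w}_t$. All other steps only move capital, apart from the amount $\frac12P_t$ that is set aside. So at the end of round $t$
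\[\sum_hZ_t^h+\sum_{i,k}Y^{i,k}+\frac12\sum_{s=1}^tP_s=1.\]

(b) We have $1-\theta_t^h\geq(1-2^{-h})(1-(t+1)^{-2})$. Now use $1-z\geq4^{-z}$ for $z\in[0,\frac12]$ and $\prod_{t\geq1}(1-(t+1)^{-2})=\frac12$.

(c) Take $h=1+\lfloor\log_2t\rfloor$, so that $t\leq2^h\leq2t$ and $h+1\leq L(t)$. By (b),
\[D_t\geq2^{-h}Z_{t-1}^h\geq2^{-h}\,\frac{\nu(h)}8\geq\frac1{16\,t\,L(t)^2}.\qedhere\]
\end{proof}

\subsection{Payout Analysis}
Put $c:=\frac12+3\eps$. We measure how badly the learner does on an interval $I$ by the potential
\[M_I:=\sum_{i\geq1}\nu(i)\sum_{k=1}^K\pi(k)\exp\big(\eta_iR_I^k-c\eta_i^2V_I^k\big).\]
The next lemma shows that capital released in round $s$ returns a fixed multiple of $M_I$, for an interval $I$ that starts in $s$ and whose endpoint may be chosen in hindsight.

\begin{lemma}\label{lem:payout}
Let $J$ be an interval and $S\subseteq J$. For each $s\in S$ let $I(s)\subseteq J$ be an interval that starts in $s$. Then
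\[\sum_{t\in J}P_t\geq\frac\eps{32}\sum_{s\in S}D_s\,M_{I(s)}.\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
Bets and payouts act proportionally on the content of an account. We can therefore follow each deposit separately, and the payout of the account is the sum of the payouts of its deposits. Fix $s\in S$ and an account $(i,k)$, and write
\[I=I(s),\qquad F=\eta_iR_I^k-c\eta_i^2V_I^k,\qquad y_t=\eta_{i,t}r_t^k,\qquad x_t=x_t^{i,k}.\]
Let $p$ be the amount paid out during $I$ per unit deposited in round $s$. We claim that
\begin{equation}\label{eq:claim}
1+p\geq\frac\eps{16}e^F.
\end{equation}

We use two facts. First, $\eta_{i,t}=0$ in at most $1/\eta_i$ rounds, so $\sum_{t\in I}y_t\geq\eta_iR_I^k-1$. Second, $x_t\geq x_{t-1}+y_t$ in a round without an alarm, so the $y_t$ sum to less than $1$ over any run of such rounds. If there is no alarm in $I$, these facts give $F<2$, and (\ref{eq:claim}) follows.

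Otherwise let $t'$ be the last alarm in $I$ and let $N$ be the number of alarms in $I$. All sums over $t$ below run from $s$ to $t'$. The two facts give
\begin{equation}\label{eq:sums}
\sum_ty_t-c\sum_ty_t^2\geq F-2.
\end{equation}
In every round $x_t^2+\mathbf{1}\{\text{alarm in round }t\}\leq(x_{t-1}+y_t)^2$. Summing this and using $x_{s-1}<1$ yields
\begin{equation}\label{eq:alarms}
N\leq1+2\sum_tx_{t-1}y_t+\sum_ty_t^2.
\end{equation}
Just after the payout in round $t'$, the unit deposit is worth
\[U=e^{-\eps N/2}\prod_{t=s}^{t'}\big(1+(1+\eps x_{t-1})y_t\big).\]
For $|z|\leq\eps$, the power series of the logarithm gives $\ln(1+z)\geq z-\frac{z^2}{2(1-\eps)}$. We combine this with (\ref{eq:alarms}), and the terms $\eps\sum_tx_{t-1}y_t$ cancel:
\begin{align*}
\ln U&\geq\sum_ty_t+\eps\sum_tx_{t-1}y_t-\frac{(1+\eps)^2}{2(1-\eps)}\sum_ty_t^2-\frac{\eps N}2\\
&\geq\sum_ty_t-\Big(\frac{(1+\eps)^2}{2(1-\eps)}+\frac\eps2\Big)\sum_ty_t^2-\frac\eps2.
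\end{align*}
The bracket is at most $c$ for $\eps\leq\frac14$, so $\ln U\geq F-2-\frac\eps2$ by (\ref{eq:sums}). The payout in round $t'$ alone is
\[(e^{\eps/2}-1)U\geq(1-e^{-\eps/2})e^{F-2}\geq\frac{15\eps}{32e^2}e^F\geq\frac\eps{16}e^F,\]
which proves (\ref{eq:claim}).

Of the amount $D_s$, one half enters $P_s$ directly and the other half is deposited in the proportions $\nu(i)\pi(k)$. Its contribution to $\sum_{t\in J}P_t$ is therefore at least $\frac12D_s$ times the average of $1+p$ under $\nu\times\pi$. By (\ref{eq:claim}) this is at least $\frac\eps{32}D_sM_{I(s)}$. Summing over $s\in S$ completes the proof.
\end{proof}

\subsection{Counting Analysis}
We now count the starting rounds of intervals with a large potential. The capital that is set aside gives a first estimate, and the capital that is reinvested gives a better one for short intervals.

\subsubsection{Intervals of Any Length}
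\begin{lemma}\label{lem:long}
Let $S\subseteq[1,T]$, and for each $s\in S$ let $I(s)$ be any interval that starts in $s$. Then
\[\sum_{s\in S}M_{I(s)}\leq\frac{2^{10}}\eps\,T\,L(T)^2.\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
Apply Lemma \ref{lem:payout} with an interval $J$ that contains all $I(s)$. By Lemma \ref{lem:capital}, the left side is at most $2$, and $D_s\geq1/(16\,T\,L(T)^2)$ for all $s\in S$.
\end{proof}
The factor $L(T)^2$ would leave a term $\ln\ln T$ in the regret bound. This is harmless for long intervals, but for short intervals we have to remove it.

\subsubsection{Short Intervals}
\begin{lemma}\label{lem:short}
Let $W$ be a window and let $n,h\geq1$ be integers with $n\leq2^h$. Call $s\in W$ marked if it is the start of an interval $I$ with
\[|I|\leq n\qquad\text{and}\qquad M_I\geq\omega:=\frac{2^{h+9}}{\eps\,n\,\nu(h)}.\]
Then the number $m$ of marked rounds satisfies
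\[m\leq4n2^{-h}|W|+2n\Big(9+L(W_2)+\log_2\frac{L(W_2)^2}{\nu(h)}\Big).\]
\end{lemma}
\begin{proof}[\textbf{Proof}]
We follow reserve $h$ and drop the superscript. Put $a=W_1-1$. If $a=0$ then $Z_a=\nu(h)$, and otherwise $Z_a\geq\frac12\nu(h)P_a\geq\frac14\nu(h)D_a$. By Lemma \ref{lem:capital}(c), in both cases
\begin{equation}\label{eq:initial}
Z_a\geq\frac{\nu(h)}{64\,W_2\,L(W_2)^2}.
\end{equation}

Cover $W$ by $\lceil|W|/n\rceil$ consecutive blocks of length $n$, starting in round $a+1$. Consider a block $B=[u+1,u+n]$ with $m_B$ marked rounds. The intervals that mark these rounds lie in the double block $J=[u+1,u+2n]$. For $s\in B$, Lemma \ref{lem:capital}(b) gives $D_s\geq2^{-h}Z_{s-1}\geq2^{-h}Z_u/8$. Unrolling the update of the reserve and applying Lemma \ref{lem:payout}, we obtain
\begin{align*}
Z_{u+2n}&\geq\sigma(J)\Big(Z_u+\frac{\nu(h)}2\sum_{t\in J}P_t\Big)\\
&\geq\sigma(J)Z_u\Big(1+\frac{\nu(h)}2\cdot\frac\eps{32}\cdot\frac{2^{-h}}8\cdot\omega\,m_B\Big)\\
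&=\sigma(J)Z_u\Big(1+\frac{m_B}n\Big)\\
&\geq\sigma(J)Z_u\,2^{m_B/n}.
\end{align*}
The last step uses $1+z\geq2^z$ for $z\in[0,1]$.

Either the even or the odd blocks contain at least $m/2$ marked rounds, and blocks of the same parity have disjoint double blocks. Let $b=a+|W|+2n$, so that all double blocks lie in $[a+1,b]$. We apply the inequality above on the double blocks of the better parity, and $Z_t\geq(1-\theta_t)Z_{t-1}$ in the remaining rounds. With Lemma \ref{lem:capital}(a) and (b) this gives
\[1\geq Z_b\geq Z_a\,\sigma([a+1,b])\,2^{m/(2n)}\geq Z_a\,2^{-5-2|W|2^{-h}}\,2^{m/(2n)}.\]
By (\ref{eq:initial}), $\log_2(1/Z_a)\leq4+L(W_2)+\log_2(L(W_2)^2/\nu(h))$. Taking logarithms proves the lemma.
\end{proof}

\subsubsection{Combined Count}
Call an interval $I$ \emph{$\delta$-heavy} if
\[M_I>\frac{2^{20}\,L(|I|/\delta)^4}{\eps\delta}.\]

\begin{lemma}\label{lem:count}
Let $\delta\in(0,1]$.
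\begin{enumerate}
\item[(a)] In every window $W$, fewer than $\frac12\delta|W|$ rounds are the start of a $\delta$-heavy interval of length at most $n_0:=\delta|W|/(320L(W_2))$.
\item[(b)] For every $T$, fewer than $\delta T$ rounds in $[1,T]$ are the start of a $\delta$-heavy interval.
\end{enumerate}
\end{lemma}
\begin{proof}[\textbf{Proof}]
We use the inequality $\log_2z\leq0.54z$ for $z>0$ in both parts.

(a) We may assume $n_0\geq1$. Sort the intervals of length at most $n_0$ into classes $j=0,1,\dots$ according to $2^{j-1}<|I|\leq2^j$. For a non-empty class $j$, take $n=2^j$ and let $h$ be the least integer with
\[2^h\geq\frac{2^{j+4}}{\delta\,\nu(j+1)}.\]
Let $I$ be in this class and put $\lambda=L(|I|/\delta)$. Then $2\leq\lambda\leq L(W_2)$ and $j+1+\log_2(1/\delta)\leq\lambda$. Since $(j+1)(j+2)\leq2^{j+2}$, we get
\[h\leq j+5+\log_2(1/\delta)+(j+2)\leq2\lambda+5,\]
and hence $1/\nu(h)\leq23\lambda^2$. Also $1/\nu(j+1)\leq\frac32\lambda^2$. The threshold of Lemma \ref{lem:short} thus satisfies
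\[\omega\leq\frac{2^{14}}{\eps\delta\,\nu(j+1)\nu(h)}\leq\frac{2^{20}\lambda^4}{\eps\delta}.\]
So a round in $W$ that starts a $\delta$-heavy interval of class $j$ is marked. The bracket in Lemma \ref{lem:short} is at most
\[9+\log_223+L(W_2)+4\log_2L(W_2)\leq10L(W_2).\]
The number of marked rounds for class $j$ is therefore at most
\[\tfrac14\delta\,\nu(j+1)|W|+20\cdot2^jL(W_2).\]
Non-empty classes have $2^j<2n_0$, so their values $2^j$ sum to less than $4n_0$. The total is less than $\frac14\delta|W|+80n_0L(W_2)=\frac12\delta|W|$.

(b) Part (a) with $W=[1,T]$ handles the intervals of length at most $n_0$. A longer interval has $T<320L(T)|I|/\delta$. With $\lambda=L(|I|/\delta)\geq2$ this gives
\[L(T)\leq\lambda+8.4+0.54L(T),\]
so $L(T)\leq12\lambda$. If the interval is $\delta$-heavy, it follows that $M_I>2^{11}L(T)^2/(\eps\delta)$. By Lemma \ref{lem:long}, at most $\frac12\delta T$ rounds in $[1,T]$ are the start of such an interval.
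\end{proof}

\subsection{Regret Analysis}
It remains to turn a bound on the potential into a bound on the regret. This is the usual tuning step for Squint.

\begin{lemma}\label{lem:tune}
Suppose that $M_I\leq\omega$ with $\omega\geq1$, and let
\[A\geq-\ln\pi(\K)+\ln\omega+2\ln\frac{L(V_I^{\K}\vee1)}{2\eps}.\]
Then $R_I^{\K}\leq(1+4\eps)\sqrt{2V_I^{\K}A}+\frac2\eps A$.
\end{lemma}
\begin{proof}[\textbf{Proof}]
Write $R=R_I^{\K}$ and $V=V_I^{\K}$, and note that $A\geq1$. Let $i$ be the least index with $\eta_i^2V\leq2A$. If $i\geq2$, then $\eta_{i-1}^2V>2A$ and so
\[2^{\eps(i-2)}\leq(1+\eps)^{i-2}\leq1/\eta_{i-1}\leq\sqrt V.\]
In every case $i+1\leq3+\frac1{2\eps}\log_2(V\vee1)\leq\frac1{2\eps}L(V\vee1)$. Jensen's inequality now gives
\[\eta_iR-c\eta_i^2V\leq\ln\mathbb{E}_{\pi(k|\K)}\big[e^{\eta_iR_I^k-c\eta_i^2V_I^k}\big]\leq\ln\frac{M_I}{\nu(i)\pi(\K)}\leq A.\]
Hence $R\leq c\eta_iV+A/\eta_i$. The first term is at most $c\sqrt{2VA}$. The second equals $2A/\eps$ if $i=1$, and otherwise it equals $(1+\eps)A/\eta_{i-1}\leq\frac{1+\eps}2\sqrt{2VA}$. Finally, $c+\frac{1+\eps}2\leq1+4\eps$.
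\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Suppose that $I$ is not $\delta$-heavy. We apply Lemma \ref{lem:tune} with $\omega=2^{20}L(|I|/\delta)^4/(\eps\delta)$. Since $V_I^{\K}\vee1\leq|I|/\delta$ and $18\ln2<13$, the choice $A=A_I^{\K}(\delta)$ is allowed for every $\K$, so $I$ is $\delta$-good. Thus every $\delta$-bad interval is $\delta$-heavy, and (i) and (ii) follow from Lemma \ref{lem:count}.

For the running time, consider round $t$. An account with $t\eta_i\leq1$ has never placed a bet or made a payout. Its counter is zero and it holds $\frac12\nu(i)\pi(k)\sum_{s\leq t}D_s$, so one number describes all these accounts. The reserves with $2^{-h}\leq(t+1)^{-2}$ have had equal release rates so far. Each holds $\nu(h)$ times a common number, and their total is available from $\sum_{h\geq H}\nu(h)=1/H$. This leaves $O(K\eps^{-1}\ln(t+1))$ accounts and $O(\ln(t+1))$ reserves to be updated one by one.
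\end{proof}

Lemma \ref{lem:long} also gives $M_I\leq2^{10}I_1L(I_1)^2/\eps$ for every interval. By Lemma \ref{lem:tune}, Squint-R therefore satisfies (\ref{eq:sleep}) as well, in logarithmic time per expert and round. Moreover, the Donsker--Varadhan inequality can take the place of Jensen's inequality in Lemma \ref{lem:tune}. All our upper bounds then hold for any distribution $Q$ on the experts instead of $\pi(\cdot|\K)$, with $\mathrm{KL}(Q\|\pi)$ instead of $-\ln\pi(\K)$.

\subsection{Extending the Bound}
Theorem \ref{thm:main} judges an interval by its first round. One may also stand in some round and look back over all intervals that end there. The next theorem covers this case and more: a single ordinary round anywhere in the interval suffices.

\begin{theorem}\label{thm:cover}
Run Algorithm \ref{alg:SR} with $\eps=\frac14$. For every loss sequence, every $T$ and every $\delta\in(0,1]$ there is a set $E$ of at most $\delta T$ rounds with the following property. For every interval $I\subseteq[1,T]$ that is not entirely contained in $E$, and every $\K$,
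\[R_I^{\K}\preccurlyeq\sqrt{V_I^{\K}A}+A\qquad\text{with}\qquad A=\ln L(|I|)-\ln\pi(\K)+\ln\frac1\delta+\ln\frac{|I|}{V_I^{\K}\vee1}.\]
\end{theorem}
Since $v\ln(|I|/v)\leq|I|$ and $R_I^{\K}\leq|I|$, all these intervals satisfy
\[R_I^{\K}\preccurlyeq\sqrt{|I|\big(\ln\ln|I|-\ln\pi(\K)+\ln(1/\delta)\big)}.\]
The proof combines the covering argument behind the Hardy--Littlewood maximal inequality with chaining in the style of Garsia, Rodemich and Rumsey \cite{GRR}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm:cover}}]
Let $q(s)$ be the least integer $q\geq0$ for which round $s$ is $4^{-q}$-good. It exists by Theorem \ref{thm:main}(i). Put $f(s)=2^{q(s)}$, so that $s$ is $f(s)^{-2}$-good. By the same theorem,
\begin{equation}\label{eq:moment}
\sum_{s=1}^Tf(s)=T+\sum_{q\geq0}2^q\,\big|\{s\leq T:q(s)>q\}\big|\leq3T.
\end{equation}
Let $E$ be the union of all intervals $J\subseteq[1,T]$ with $\sum_{s\in J}f(s)>6|J|/\delta$. A minimal subfamily with the same union covers each round at most twice. Hence $|E|\leq\frac\delta6\cdot2\cdot3T=\delta T$.

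Now let $I\not\subseteq E$, so that $\sum_{s\in I}f(s)\leq6|I|/\delta$. Put $v=V_I^{\K}\vee1\leq|I|$, and let $p\geq0$ be the largest integer with $2^{p+1}-1\leq v$. Then $2^p\leq v<2^{p+2}$. For $j=0,\dots,p$, the interval $[I_1+2^j-1,\,I_1+2^{j+1}-2]$ lies in $I$ and has length $2^j$. It therefore contains a round $s_j$ with
\[f(s_j)\leq\frac{6|I|}{\delta2^j}\leq\frac{24|I|}{\delta v}\,2^{p-j}.\]
Since $s_0=I_1$, the rounds $s_j$ cut $I$ into pieces $J^{(0)},\dots,J^{(p)}$, where $J^{(j)}$ starts in $s_j$. Applying (\ref{eq:curly}) with $f(s_j)^{-2}$ in place of $\delta$ gives
\[R_{J^{(j)}}^{\K}\preccurlyeq\sqrt{V_{J^{(j)}}^{\K}A_j}+A_j\qquad\text{with}\qquad A_j=A+p-j.\]
For the last piece this is at most $\sqrt{V_I^{\K}A}+A$. For $j<p$, both the regret and the variance are at most $|J^{(j)}|\leq2^{j+2}$. Using the display if $A_j\leq2^{j+2}$ and this trivial bound otherwise, we get $R_{J^{(j)}}^{\K}\preccurlyeq\sqrt{2^jA_j}$. Since $A\geq\ln2$, these pieces contribute
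\[\sum_{j<p}\sqrt{2^j(A+p-j)}\preccurlyeq\sqrt{2^pA}\leq\sqrt{vA}\preccurlyeq\sqrt{V_I^{\K}A}+A.\qedhere\]
\end{proof}

Inequality (\ref{eq:moment}) gives another reading of Theorem \ref{thm:main}. Each round $s$ is $\delta_s$-good for $\delta_s=f(s)^{-2}$, and by Jensen's inequality
\[\frac1T\sum_{s=1}^T\ln\frac1{\delta_s}\leq2\ln3\qquad\text{for every }T.\]
On average over the starting rounds, the term that replaces $\ln I_2$ is a constant.

\section{Lower Bound}\label{sec:5}
The main term of (\ref{eq:main}) is $\sqrt{2V_I^{\K}(-\ln\pi(\K)+\ln(1/\delta))}$, up to the factor $1+4\eps$. We now show that no algorithm can reduce it by a constant factor, whatever the ratio between the two logarithms. The situation resembles that of Brownian motion, for which Orey and Taylor \cite{Orey} determined how rare the starting times of unusually large increments are.

\begin{theorem}\label{thm:lower}
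For every $\rho\in(0,1)$ and $C\geq1$ there is a number $N$ with the following property. Let $K=2^d$ and $\delta=1/g$ for integers $d\geq1$ and $g\geq2$ with $K/\delta\geq N$. Then there is a $T_0$ such that, for every algorithm, some loss sequence satisfies the following for all multiples $T$ of $T_0$. At least $\delta T$ rounds in $[1,T]$ are the start of an interval $I$ on which some expert $k$ has
\[R_I^k>\rho\sqrt{2V_I^kA}+CA\qquad\text{with}\qquad A=\ln K+\ln\frac1\delta+C\ln L\Big(\frac{|I|}\delta\Big)+C.\]
\end{theorem}
\begin{proof}[\textbf{Proof}]
Choose $\eta\in(0,\frac14]$ so small that, with $\kappa=\frac12-\eta$,
\[2\kappa(1-\eta-\sqrt\eta)\geq\rho^2\qquad\text{and}\qquad1/\sqrt\eta>C.\]
Put $\mu=\eta^3/4$. For $|y|\leq\eta$ we have $\ln\cosh y\geq\ln(1+y^2/2)\geq y^2/2-y^4/8$, and therefore
\begin{equation}\label{eq:cosh}
e^{-\kappa y^2}\cosh y\geq1+\eta y^2/2.
\end{equation}

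\emph{Duels.} In a duel, two disjoint groups of experts carry scores $\phi,\phi'>0$. One group receives loss $0$, the other loss $1$, and all remaining experts loss $\frac12$. Let $r$ and $r'$ be the instantaneous regrets compared to the two groups. The scores are multiplied by $e^{\eta r-\kappa\eta^2r^2}$ and $e^{\eta r'-\kappa\eta^2(r')^2}$. Exchanging the losses of the groups changes the signs of $r$ and $r'$, and $|r-r'|=1$ implies $r^2+(r')^2\geq\frac12$. By (\ref{eq:cosh}), averaged over the two choices, the sum $\phi+\phi'$ grows by at least $\mu\min\{\phi,\phi'\}$. The environment always makes a choice that achieves this growth. In an \emph{idle} round all losses are zero, so that no regret or variance accrues.

We construct a block of $T_0=g(n+1)$ rounds, where $n=(d-1)\lceil2d/\mu\rceil$.

\emph{First phase.} Split the experts into two halves, each with score $1$. Play $g-1$ duels, each preceded by $n$ idle rounds. Just before each duel, reset any score below $1$ to $1$. The sum of the scores grows by at least $\mu$ per duel, so one half ends with a score of at least $1+\mu(g-1)/2\geq\mu g/2$. Let $s$ be the duel that followed the last reset of this score, or the first duel if there was no reset. For every expert $k$ in this half, the score equals $\exp(\eta R_J^k-\kappa\eta^2V_J^k)$, where $J$ runs from $s$ to the present round.

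\emph{Second phase.} Split the surviving group into two halves, which both inherit its score $\phi_0$. Play duels without resets until one score is at least $(2-\frac1d)\phi_0$, and keep that half. Until this happens, the sum of the scores lies in $[2\phi_0,4\phi_0)$ and the smaller score exceeds $\phi_0/d$. So it takes at most $\lceil2d/\mu\rceil$ duels. After $d-1$ such steps, which take at most $n$ rounds, a single expert $k$ remains. Its score is at least
\[\frac{\mu g}2\Big(2-\frac1d\Big)^{d-1}\geq\frac{\mu gK}8.\]
Let $t$ be the last duel played, and fill the block with idle rounds.

\emph{The regret.} Put $H=\ln(K/\delta)$. The $n$ rounds before $s$ are idle. So for each of the $n+1=\delta T_0$ intervals $I=[s-j,t]$ with $0\leq j\leq n$,
\begin{equation}\label{eq:lower}
\eta R_I^k-\kappa\eta^2V_I^k\geq H-\ln(8/\mu).
\end{equation}
Since $|I|/\delta\leq g^2(n+1)$, we have $A\leq H+O(\ln H)$, with a constant that depends only on $\eta$ and $C$. For large enough $N$, the right side of (\ref{eq:lower}) is therefore at least $(1-\eta)A$. By the inequality of arithmetic and geometric means,
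\[R_I^k\geq\kappa\eta V_I^k+\frac{(1-\eta-\sqrt\eta)A}\eta+\frac A{\sqrt\eta}>\rho\sqrt{2V_I^kA}+CA.\]
The construction works after any history, so the block can be repeated forever.
\end{proof}

The same construction explains two features of our upper bounds. Take $K=2$ and $\eta=\frac14$, and let $g$ tend to infinity. There is no second phase, and (\ref{eq:lower}) holds for any number $n$ of idle rounds. It forces regret of order at least $\sqrt{V_I^k\ln g}+\ln g$.

With $n=g$, all rounds in the window $[s-n,s]$ are eventually $\frac12$-bad, since $A_I^{\{k\}}(\frac12)$ is of order $\ln\ln g$ for the uniform prior. So Theorem \ref{thm:main}(ii) needs some restriction on the length. With $n=0$, we can follow the block by idle rounds up to $T=2g$ and extend $I$ to round $T$. The extended interval has the same regret and variance, and it fits in no set of $T/2$ rounds. So the term $\ln(|I|/(V_I^{\K}\vee1))$ cannot be deleted from Theorem \ref{thm:cover}.

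\section{Conclusion}\label{sec:6}
We studied regret bounds of the form $\sqrt{V_I^{\K}A}+A$ on intervals. A copy of Squint that is told where the interval starts has
\[A=\ln\ln|I|-\ln\pi(\K),\]
while Squint-CE, which is not told, has a complexity term of order
\[\ln(|I|+2)\cdot\big(\ln I_2+\ln\ln T-\ln\pi(\K)\big).\]
By letting Squint pay out its gains and reinvest them, we obtained the algorithm Squint-R. From all but a fraction $\delta$ of the starting rounds it has
\[A=\ln\ln|I|-\ln\pi(\K)+\ln(1/\delta).\]
This holds for all $\delta$, all horizons, all endpoints and all sets of experts at once, and the choice $\delta=1/I_1$ covers every interval. The leading constant can be brought arbitrarily close to $\sqrt2$, and Theorem \ref{thm:lower} shows that no smaller constant is possible. We did not optimize the coefficient of the iterated logarithm or the length restriction for windows.

\end{document}
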